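# When Joint Learning Loses on One Network: A Worst-Case Analysis of Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov network is fitted to a single graph, maximum likelihood estimation (MLE) is usually regarded as the ideal that maximum pseudolikelihood estimation (MPLE) approximates. Xiang and Neville (2011) state that, under bounded degrees and weak dependence, the MLE is asymptotically normal and at least as efficient as the MPLE. We show that this can fail, and we determine by how much.

We consider well-specified, uniformly identifiable networks with $n$ nodes, finitely many labels, bounded degrees and features, and a compact convex parameter set of fixed dimension. An MPLE with bounded components has mean squared error $O(1/n)$. With one or two parameters the MLE does too, however strong the dependence. With three parameters its worst-case mean squared error has order $\log(2+V)/n$, where $V$ is the variance of the features per node.

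The lower bound holds in every direction, for a binary homophily model with fixed node types, at any positive parameter vector, on connected graphs built for that vector. Thus the MLE can lose to the MPLE by an arbitrarily large constant under weak dependence, and by a factor of order $\log n$ without it.

## 1 Introduction

Relational models are often trained on one large network. A learner may maximize the joint likelihood of all labels, or a product of conditional likelihoods of small subgraphs. The second choice is normally presented as a concession to computation. Xiang and Neville (2011) asked when, and by how much, joint learning improves on this disjoint learning. Their Propositions 4 and 6 answer that the MLE is asymptotically normal with inverse Fisher covariance, and is therefore the more efficient estimator. Their weak dependence assumption is unusually mild, since it constrains only the covariance of the model's own features.

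We determine what an assumption of this kind can guarantee. Let $p$ be the number of parameters and $nV$ the total variance of the features. For locally finite, uniformly identifiable networks, the answer changes between two and three parameters.

| | $p\le 2$ | $p\ge 3$ |
|---|---|---|
| MPLE with bounded components | $O(1)$ | $O(1)$ |
| MLE, given $V\le W$, for large $W\le n$ | $O(1)$ | order $\log W$ |
| MLE, no condition on $V$ | $O(1)$ | order $\log n$ |

Table 1: Worst-case value of $n$ times the mean squared error.

The main result is the lower bound for $p=3$. It uses the template of Xiang and Neville's synthetic experiments, with the attributes held fixed. The graph and its degree bound depend on the true parameter, which may be any positive vector, including the two used in those experiments. The loss is purely statistical: the model is correct and the likelihood is maximized exactly. The second result is that no such example exists for $p\le2$. It rests on a maximal inequality for half-planes. The remaining upper bounds use standard arguments, which we include for completeness.

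Section 2 states the model and assumptions. Section 3 proves the upper bounds, and Section 4 constructs networks that attain them. We then review related work and conclude. The appendix proves the two technical lemmas.

## 2 Model Formulation

### 2.1 Templated Markov Networks

A network $G$ has $n$ nodes, each with a label from a fixed finite set. Each clique $C$ has a feature vector $\phi^C(y^C)\in\mathbb R^p$, and

$$P_\theta(y)=\frac{\exp\langle\theta,\phi(y)\rangle}{Z(\theta)},\qquad \phi=\sum_C\phi^C .$$

Attributes are treated as fixed parts of $G$. We observe one labeling $y\sim P_{\theta_0}$, where $\theta_0$ lies in a compact convex set $\Theta$. Probabilities refer to $P_{\theta_0}$ unless marked otherwise.

The MLE $\hat\theta$ maximizes $P_\theta(y)$ over $\Theta$. An MPLE $\tilde\theta$ maximizes $\prod_S P_\theta(y^S\mid y^{G\setminus S})$ over $\Theta$, for a given family of node sets $S$ called components. The components are *bounded* if, for a constant $s_0$, each has at most $s_0$ nodes and each node lies in between $1$ and $s_0$ of them.

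In the *homophily template*, each node has a type $x_v\in\{1,2\}$ and a label $y_v\in\{1,2\}$. There are two node templates and one edge template:

$$\phi(y)=\Big(\#\{v:x_v=y_v=1\},\ \#\{v:x_v=y_v=2\},\ \#\{\text{edges }uv:y_u=y_v\}\Big).\tag{1}$$

### 2.2 Assumptions and Curvature

**Definition 1** (Local finiteness). *Every node $v$ satisfies $\sum_{C\ni v}|C|\le d$, and $\|\phi^C\|\le M$ for every clique.*

**Definition 2** (Uniform identifiability). *For some $\kappa>0$ and every unit vector $u$, $\max_y\langle u,\phi(y)\rangle-\min_y\langle u,\phi(y)\rangle\ge\kappa n$.*

**Definition 3** (Weak dependence). *A sequence of networks is weakly dependent if $\mathrm{Cov}(\phi)/n$ converges to a finite matrix $\mathcal V$. For a single network we write $V=\operatorname{tr}\mathrm{Cov}(\phi)/n$.*

Definitions 1 and 3 follow Xiang and Neville, who normalize by the number of cliques. Definition 2 makes their identifiability assumption quantitative. It holds, for example, for the Ising model with one field and one coupling on any bounded-degree graph with at least a constant times $n$ edges.

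We assume Definitions 1 and 2 throughout. They imply that the number of cliques has order $n$ and that $V=O(n)$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 2 and 3 they depend only on $p,d,M,\kappa,s_0,\Theta$ and the label set.

Let $y^{v\to a}$ be $y$ with the label of $v$ changed to $a$, and put

$$Q_y(u)=\sum_{v,a}\langle u,\phi(y^{v\to a})-\phi(y)\rangle^2 .$$

**Lemma 1.** *There is a constant $\gamma>0$ such that, for every $\theta\in\Theta$:*

*i) with $P_\theta$-probability at least $1-Ce^{-cn}$, $Q_y(u)\ge cn$ for all unit $u$;*

*ii) $\mathrm{Cov}_\theta(\phi)\succeq\gamma nI$.*

**Proof.** By local finiteness, any labeling of $j$ nodes has probability at least $c^j$ given all other labels.

Fix a unit $u$ and let $I_v=\max_{y,a}|\langle u,\phi(y^{v\to a})-\phi(y)\rangle|\le2dM$. Changing labels one at a time shows that $\sum_vI_v\ge\kappa n$. Hence at least $cn$ nodes have $I_v\ge\kappa/2$. Among them, choose a set $U$ of at least $cn$ nodes with disjoint closed neighborhoods.

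Each $I_v$ is attained at some labeling of the closed neighborhood of $v$. The number of $v\in U$ at which that labeling occurs stochastically dominates a binomial variable with $|U|$ trials and success probability $c^d$. So the part of $Q_y(u)$ indexed by $U$ has mean at least $cn$, and it exceeds $cn$ except with probability $e^{-cn}$. The quadratic form $Q_y$ has norm at most $Cn$, so a union bound over a net of constant size gives i).

Given the labels outside $U$, the labels in $U$ are independent and contribute additively to $\langle u,\phi\rangle$. The conditional variance due to $v$ is at least $c\sum_a\langle u,\phi(y^{v\to a})-\phi(y)\rangle^2$. Summing over $U$ and taking expectations gives ii). □

## 3 Error Bounds for the Estimators

### 3.1 Pseudolikelihood

**Proposition 1.** *An MPLE with bounded components satisfies $E\|\tilde\theta-\theta_0\|^2\le C/n$.*

**Proof.** The negative Hessian of the log-pseudolikelihood is $\sum_S\mathrm{Cov}_\theta(\phi\mid y^{G\setminus S})$. All labelings of $S$ have conditional probability at least $c$, so this form dominates $cQ_y$ throughout $\Theta$.

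The gradient at $\theta_0$ is $\xi=\sum_S\xi_S$, where $\xi_S=\phi-E[\phi\mid y^{G\setminus S}]$. Each $\xi_S$ is bounded and depends only on the cliques that meet $S$. If $S'$ is disjoint from those cliques, conditioning on $y^{G\setminus S'}$ gives $E\langle\xi_S,\xi_{S'}\rangle=0$. Hence $E\|\xi\|^2\le Cn$.

On the event in Lemma 1 i), strong concavity gives $\|\tilde\theta-\theta_0\|\le C\|\xi\|/n$. Off that event, the error is at most the diameter of $\Theta$. □

### 3.2 Likelihood with One or Two Parameters

We work in the local coordinate $t=\sqrt n(\theta-\theta_0)$, and write $\hat t=\sqrt n(\hat\theta-\theta_0)$. For any fixed centering $m$, let $X=(\phi(y)-m)/\sqrt n$ and let $\mu$ be its law. When $X=x$, the log-likelihood ratio is

$$\ell_x(t)=\langle t,x\rangle-\Lambda(t),\qquad\Lambda(t)=\log\int e^{\langle t,w\rangle}\mu(dw).$$

By Lemma 1, $\ell_x$ is $\gamma$-strongly concave on the rescaled parameter set. Suppose that $\|\hat t\|\ge r$ when $X=x$, and put $t_x=r\hat t/\|\hat t\|$. The derivative of $\ell_x$ along this ray is nonnegative at $t_x$, so

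$$\ell_x(t_x)-\ell_x(\varepsilon t_x)\ge\tfrac12\gamma r^2(1-\varepsilon)^2\qquad(0\le\varepsilon\le1).\tag{2}$$

We will see that (2) forces a strip behind $x$ to carry far more mass than the half-plane ahead of $x$. In two dimensions, few points have this property. The following lemma is proved in Appendix A.1.

**Lemma 2.** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^2$, and let $r,\lambda>0$ and $h\ge1$. Let $B$ be a set of support points. Suppose each $x\in B$ has a vector $t_x$ of norm $r$ such that $D_x(w)=\langle t_x,x-w\rangle$ satisfies*

$$\mu(0\le D_x\le h)\ge\lambda\,\mu(D_x\le1).$$

*Then $\mu(B)\le40h/\lambda$.*

**Proposition 2.** *If $p\le2$, then for an absolute constant $C_0$ and every $a>0$,*

$$P\big(\tfrac12\gamma n\|\hat\theta-\theta_0\|^2\ge a\big)\le C_0(1+a)e^{-a}.$$

*In particular, $E\|\hat\theta-\theta_0\|^2\le C/n$, whatever the value of $V$.*

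**Proof.** If $p=1$, regard $\mathbb R$ as an axis of $\mathbb R^2$. We may assume $a\ge3$. Let $r=\sqrt{2a/\gamma}$, and consider a support point $x$ at which $\|\hat t\|\ge r$.

We have $e^{-\ell_x(\varepsilon t_x)}=\int e^{-\varepsilon D_x}d\mu$. Write $I=\int e^{-D_x}d\mu$. Applying (2) with $\varepsilon=1/a$, and splitting the integral according to the value of $D_x$, gives

$$e^{a-2}I\le\int e^{-D_x/a}d\mu\le I+\sum_{j\ge1}e^{1-j}\mu(0\le D_x\le ja).$$

Also $\mu(D_x\le1)\le eI$ and $e^2\sum_{j\ge1}(2/e)^j<21$. Therefore, with $\lambda=(e^{a-2}-1)/21$, some $j\ge1$ satisfies

$$\mu(0\le D_x\le ja)\ge\lambda2^j\mu(D_x\le1).$$

By Lemma 2, such points $x$ have total mass at most $\sum_j40ja/(\lambda2^j)=80a/\lambda$. □

The proof applies to every two-parameter exponential family on a finite space whose Fisher information is bounded below on $\Theta$. For comparison, the corresponding tail for a two-dimensional Gaussian mean is exactly $e^{-a}$.

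### 3.3 Likelihood with More Parameters

**Proposition 3.** *For every fixed $p$, $E\|\hat\theta-\theta_0\|^2\le C\log(2+V)/n$.*

**Proof.** Take $m=E\phi$, so that $E\|X\|^2=V$. For $r\ge1$, let $\rho=e^{\gamma r^2/(4p)}$. Divide the ball $\|x\|\le\rho$ into at most $(C\rho r)^p$ cells of diameter at most $1/r$.

Suppose a cell contains a point $x$ at which $\|\hat t\|\ge r$. By (2) with $\varepsilon=0$, every $w$ in that cell has $\ell_w(t_x)\ge\gamma r^2/2-1$. Since $\int e^{\ell_w(t_x)}\mu(dw)=1$, the cell has mass at most $e^{1-\gamma r^2/2}$. Adding $P(\|X\|>\rho)\le V/\rho^2$, we obtain

$$P(\|\hat t\|\ge r)\le Ve^{-\gamma r^2/(2p)}+Cr^pe^{-\gamma r^2/4}.$$

Integrating the minimum of this bound and $1$ against $2r\,dr$ proves the claim. □

## 4 Networks on Which Joint Learning Loses

In this section we use the homophily template (1), and we fix $\theta_0\in(0,\infty)^3$ in the interior of $\Theta$. Constants now depend only on $\theta_0$ and $\Theta$, and on $s_0$ where an MPLE is concerned.

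**Proposition 4.** *There are constants $d,\kappa,W_0$ with the following property. Whenever $W_0\le W\le n$, there is a connected graph on $n$ typed nodes that satisfies Definitions 1 and 2, has $\operatorname{tr}\mathrm{Cov}_\theta(\phi)\le Wn$ for all $\theta\in\Theta$, and on which:*

*i) $P\big(|\langle u,\hat t\rangle|\ge c\sqrt{\log W}\big)\ge c$ for every unit vector $u$;*

*ii) $P(\|\hat t\|\le C)\ge c$.*

*Consequently,*

$$\mathrm{Cov}(\hat\theta)\succeq c\,\frac{\log W}{n}\,I .$$

### 4.1 Construction

The network is a long path with small communities attached. Most core members of a community hold label 2, but on rare occasions most hold label 1. The next lemma lets us prescribe both the odds of this switch and the resulting jump in $\phi$. Its proof is in Appendix A.2.

**Lemma 3.** *There are $v_*\in\mathbb R^3$ and constants $\delta,k_0,C$ such that the following holds. Let $k\ge k_0$ be an integer, and let $0\le L\le k$, $\|v-v_*\|\le1$ and $|h|\le\theta_{0,3}$. Then there is a connected typed graph $H$ with a root $o$, at most $Ck$ nodes and degrees at most $C$, together with disjoint sets of labelings $\Omega_1,\Omega_2$, such that the functions*

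$$w_\theta(y)=e^{\langle\theta,\phi_H(y)\rangle+h\mathbf 1\{y_o=1\}},\qquad F_a(\theta)=\log\sum_{y\in\Omega_a}w_\theta(y)$$

*satisfy, for $\|\theta-\theta_0\|\le\delta$:*

*a) labelings outside $\Omega_1\cup\Omega_2$ carry at most a fraction $e^{-k}$ of the total weight;*

*b) $\|\nabla^2F_a(\theta)\|\le Ck$ for $a=1,2$;*

*c) $|(F_1-F_2)(\theta_0)+L|\le C$ and $\|\nabla(F_1-F_2)(\theta_0)-kv\|\le C$.*

**The communities.** Put

$$N=\lfloor W^{1/10}\rfloor,\quad L=\log N,\quad K=\sqrt L,\quad k=\lceil N^3\sqrt n\,\rceil,\quad R=k/\sqrt n .$$

By increasing $W_0$, we may assume that $N$ is as large as needed. Note that $N\le n^{1/10}$.

Choose orthogonal vectors $e_1,e_2,e_3$ with $e_3\ne0$, $\|e_3-v_*\|\le\frac12$ and $\|e_1\|=\|e_2\|=\frac14$. For $j=1,\dots,N$, let

$$u_j=\cos(2\pi j/N)\,e_1+\sin(2\pi j/N)\,e_2 .$$

Let $\pi_\theta$ be the one-node marginal of the two-sided infinite path of type-1 nodes. Define $\omega_\theta(a)=1+(e^{\theta_3}-1)\pi_\theta(a)$ and $h=\log\big(\omega_{\theta_0}(1)/\omega_{\theta_0}(2)\big)$. Then $|h|\le\theta_{0,3}$.

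With these $L$ and $h$, Lemma 3 provides two communities for each $j$:

- $A_j$, with size parameter $k$ and $v=e_3+(1+K/R)u_j$;
- $B_j$, with size parameter $2k$ and $v=e_3+u_j$.

Their prescribed jumps, divided by $\sqrt n$, are $\mathbf a_j$ and $\mathbf b_j$ respectively, where

$$\mathbf b_j=2R(e_3+u_j),\qquad\mathbf a_j=\tfrac12\mathbf b_j+Ku_j.\tag{3}$$

The design has the following purpose. If only $A_j$ switches, the learner can gain about $L$ in log-likelihood by making that switch probable. A tiny move collects half of the gain, but it also brings $B_j$ to the point of switching, and $B_j$ has not switched. Any further gain must come through the term $Ku_j$, which requires a move of order $\sqrt L$.

**The path.** The communities use at most $CN^4\sqrt n\le n/2$ nodes. Arrange the other nodes in a path whose first half has type 1 and whose second half has type 2. Choose $2N$ *anchors* in the first half, at distance at least $\sqrt n$ from each other and from the ends of that half. Join each community's root to its own anchor by one edge.

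The path alone is a two-state Markov chain whose transition probabilities are bounded below. Denote its features by $\phi_P$ and its partition function by $Z_P$. Exponential mixing and the Perron–Frobenius theorem give the following, uniformly over $\Theta$.

- **(P1)** The covariance of $\phi_P$ is at most $CnI$, both unconditionally and given the anchor labels. This conditioning moves its mean by at most $CN$, and hence by at most $C\sqrt n$.
- **(P2)** The anchor labels have joint law $\pi_\theta^{\otimes2N}$, up to a factor $1+O(Ne^{-c\sqrt n})$. Moreover, $\pi_\theta$ is smooth in $\theta$.

### 4.2 Proof of Proposition 4

**Step 1: the assumptions.** The graph is connected and has bounded degrees.

Fix the community labels and consider four labelings of the path: all 2; first half 1 and second half 2; all 1; first half alternating and second half 2. Let $n'$ be half the length of the path. Up to a common shift and errors $O(N)$, their feature vectors are $n'$ times

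$$(0,1,2),\quad(1,1,2),\quad(1,0,2),\quad(\tfrac12,1,1).$$

These points are affinely independent. This proves uniform identifiability, both for $G$ and for the path alone.

The features outside the path are bounded by $CN^4\sqrt n$. Given the anchor labels, the path has the same law in $G$ as on its own. So (P1) yields $\operatorname{tr}\mathrm{Cov}_\theta(\phi)\le CN^8n\le Wn$ on $\Theta$.

**Step 2: the log-partition function.** Let $\|t\|\le L$, so that $\theta=\theta_0+t/\sqrt n$ lies in $\Theta$ and within $\delta$ of $\theta_0$. Sum out the path, using (P2) and $\omega_\theta/\omega_{\theta_0}=1+O(L/\sqrt n)$. Within a factor of 2, the weight of community labelings $y_1,\dots,y_{2N}$ is

$$Z_P(\theta)\,\omega_{\theta_0}(2)^{2N}\prod_iw_{i,\theta}(y_i).\tag{4}$$

Choose the centering $m=\nabla\log Z_P(\theta_0)+\sum_i\nabla F_{i,2}(\theta_0)$. By Lemma 3 a), community $i$ contributes

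$$F_{i,2}+\log\big(1+e^{F_{i,1}-F_{i,2}}\big)+O(e^{-k})$$

to $\log Z$. Expand each $F_{i,a}$ to first order at $\theta_0$. By b), the remainders total $O(NkL^2/n)=O(1)$. By c), the logarithmic terms sum to $O(1)$ at $t=0$, and

$$\Lambda(t)=\Lambda_P(t)+\sum_{\mathbf z\in\{\mathbf a_i,\mathbf b_i:\,i\le N\}}\log\big(1+e^{\langle t,\mathbf z\rangle-L+O(1)}\big)+O(1).\tag{5}$$

Here $\Lambda_P$ is the centered log-moment generating function of $\phi_P/\sqrt n$ for the path alone. By Lemma 1 and (P1), $c\|t\|^2\le\Lambda_P(t)\le C\|t\|^2$.

**Step 3: the events.** For a large constant $C_1$, define disjoint events as follows.

- $E_0$: every community is in its set $\Omega_2$, and $\|X\|\le C_1$.
- $E_j$: community $A_j$ is in $\Omega_1$, all others are in $\Omega_2$, and $\|X-\mathbf a_j\|\le C_1$.

Under the product law given by (4) at $\theta_0$, each community is in $\Omega_1$ with probability of order $1/N$, and in $\Omega_2$ with probability $1-O(1/N)$. Given $\Omega_a$, its features have mean $\nabla F_{i,a}(\theta_0)$ and covariance $\nabla^2F_{i,a}(\theta_0)$. These covariances sum to $O(Nk)=O(n)$.

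The true law of the community labels is within a constant factor of the product law, and the joining edges add at most $2N$ to $\phi$. So Lemma 3 c), (P1) and Chebyshev's inequality give

$$P(E_0)\ge c,\qquad P(E_j)\ge c/N\quad(1\le j\le N).$$

On $E_0$, (5) gives $\ell_X(t)\le C_1\|t\|-c\|t\|^2+C$ for $\|t\|\le L$. Since $\ell_X$ is concave and $\ell_X(0)=0$, we get $\|\hat t\|\le C$. This proves ii).

**Step 4: the size of the error on $E_j$.** Let $b^*(t)=\max_i\langle t,\mathbf b_i\rangle$. Keep only the corresponding term of the sum in (5), and use (3). For $\|t\|\le L$,

$$\ell_X(t)\le\Big[\tfrac12\langle t,\mathbf b_j\rangle-\big(b^*(t)-L\big)_+\Big]+K\|t\|-c\|t\|^2+C.\tag{6}$$

The bracket is at most $L/2$.

We now exhibit a point with larger likelihood. Let $\nu_j=16u_j-e_3/\|e_3\|^2$. For a small constant $\varepsilon\le\frac12$, set

$$t^*=\varepsilon K\nu_j+\frac{L}{2R}\,\frac{e_3}{\|e_3\|^2}.$$

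Then $\|t^*\|\le C\varepsilon K$. Writing $c_{ij}=\cos(2\pi(i-j)/N)$, we have

$$\langle t^*,\mathbf b_i\rangle=L-2R\varepsilon K(1-c_{ij}),\qquad\langle t^*,\mathbf a_i\rangle=\tfrac12\langle t^*,\mathbf b_i\rangle+\varepsilon Lc_{ij}.$$

For $i\ne j$ we have $1-c_{ij}\ge8/N^2$. Since $R\ge N^3$, both inner products are then negative for large $N$. For $i=j$, both are at most $L$. The sum in (5) is therefore $O(1)$ at $t^*$, and

$$\ell_X(t^*)\ge\tfrac12L+\varepsilon L-C\varepsilon^2L-CK\ge\tfrac12L+\tfrac12\varepsilon L,$$

where we first take $\varepsilon$ small and then $N$ large.

By (6), $\ell_X(t)\le\frac12L+\frac14\varepsilon L+C$ when $\|t\|\le\varepsilon K/4$, and $\ell_X(t)<0$ when $\|t\|=L$. Concavity now gives

$$\varepsilon K/4<\|\hat t\|<L\qquad\text{on }E_j.\tag{7}$$

**Step 5: the direction of the error on $E_j$.** We have $\ell_X(\hat t)\ge0$ and $K\|\hat t\|-c\|\hat t\|^2\le CL$. So the bracket in (6) is at least $-CL$ at $\hat t$, which forces

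$$-CL\le\langle\hat t,\mathbf b_j\rangle\le b^*(\hat t)\le CL .$$

Dividing by $2R$ gives

$$|\langle\hat t,e_3+u_j\rangle|\le CL/R,\qquad\langle\hat t,u_{j\pm1}-u_j\rangle\le CL/R .$$

Let $u_j^\perp$ be the quarter turn of $u_j$ in the plane of $e_1,e_2$. Then $u_{j\pm1}=\cos(2\pi/N)u_j\pm\sin(2\pi/N)u_j^\perp$. The second inequality and $\|\hat t\|<L$ therefore give $|\langle\hat t,u_j^\perp\rangle|\le CL/N$.

Put $\sigma=\langle\hat t,u_j\rangle$. Testing against $u_j$, $u_j^\perp$ and $e_3$ shows that

$$\hat t=\sigma\nu_j+O(L/N),$$

and (7) gives $|\sigma|\ge cK$.

The vectors $\nu_j$ are bounded, and $N^{-1}\sum_j\nu_j\nu_j^\top$ is a positive definite matrix that does not depend on $N\ge3$. Hence, for each unit $u$, at least $cN$ indices satisfy $|\langle u,\nu_j\rangle|\ge c$. On the corresponding events $E_j$ we have $|\langle u,\hat t\rangle|\ge cK$. Summing their probabilities proves i), since $K^2$ has order $\log W$.

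Finally, let $Y=\langle u,\hat t\rangle$ and let $Y'$ be an independent copy. By i) and ii), $\mathrm{Var}(Y)=\frac12E(Y-Y')^2\ge c\log W$. □

### 4.3 Consequences

**Proposition 5.** *For the homophily template at $\theta_0$, there are sequences of connected networks satisfying Definitions 1 and 2, with constants depending only on $\theta_0$ and $\Theta$, as follows.*

*i) Along one sequence, $\sqrt n(\hat\theta-\theta_0)$ is not tight, and $E\|\hat\theta-\theta_0\|^2$ has order $(\log n)/n$.*

*ii) For every $T>0$, there is a weakly dependent sequence along which $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to a law with covariance at least $TI$.*

*In both cases, every MPLE with bounded components has $nE\|\tilde\theta-\theta_0\|^2\le C$. In case ii), $\mathcal V^{-1}\preceq CI$. These constants do not depend on $T$.*

**Proof.** For i), take $W=n$ in Proposition 4 and apply Proposition 3.

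For ii), fix a large $W$ and let $n\to\infty$. The laws of $\hat t$ are tight by Proposition 3. Pass to a subsequence along which these laws, the matrices $\mathrm{Cov}(\phi)/n$, and the number of cliques per node all converge. Parts i) and ii) of Proposition 4 concern closed sets, so they hold for the limit law. Its covariance is therefore at least $c(\log W)I$.

The last two assertions are Proposition 1 and Lemma 1. □

Part ii) contradicts Proposition 4 of Xiang and Neville, and with it the efficiency conclusion of their Proposition 6. We do not dispute the determinant inequality stated there. The difficulty is that $\mathcal V^{-1}$ need not be the asymptotic covariance of the MLE. The gap lies in the proof sketch of their Lemma 2, which uses $E|1-z_n^2|=0$ for a standardized score $z_n$. Standardization gives only $E(1-z_n^2)=0$.

Four remarks describe the scope of the example.

- **Growing networks.** The sequences can be made nested. Take sizes that grow so fast that the previous network has at most $\log n$ nodes. Join the first node of its path to the last node of the new path, and count it as part of the new path. This adds a bounded field at one end and $O(\log n)$ features, so the $C\sqrt n$ form of (P1), property (P2) and the proof remain valid.
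- **More parameters.** For $p>3$, add $p-3$ groups of $n$ isolated nodes, each group with its own singleton parameter, and use a product parameter set. The likelihood factorizes, so the lower bound on mean squared error persists.
- **Bayesian inference.** Under a flat prior, the posterior density along each ray from $\hat t$ is $e^{-\gamma s^2/2}$ times a nonincreasing function of the distance $s$. The posterior expectation of $\|t-\hat t\|^2$ is thus at most $3/\gamma$. It stays bounded for any prior whose density is bounded above and below on $\Theta$. Hence the posterior mean also satisfies Proposition 4 i).
- **Dependence on $\theta_0$.** No network can be bad at most parameter values. We have $\mathrm{Var}_\theta(\phi_i)=\partial_iE_\theta\phi_i$ and $|\phi_i|\le Cn$, so the average of $V$ over $\theta_0\in\Theta$ is bounded. By Proposition 3 and Jensen's inequality, the average mean squared error of the MLE is $O(1/n)$.

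## 5 Related Work

Pseudolikelihood is due to Besag (1975). Comparisons with the MLE include Janžura (1997) for lattice fields and Liang and Jordan (2008) for independent samples. For one network, He and Zhang (2014) give a sample complexity bound for the MLE under conditions on clique dependencies. Non-normal limits of the MLE are known in the Curie–Weiss model (Comets and Gidas, 1991), where degrees are unbounded. We know of no earlier well-specified, bounded-degree example of fixed dimension in which the MLE has a slower rate than the MPLE.

Root-$n$ consistency of the MPLE without mixing goes back to Chatterjee (2007). Ghosal and Mukherjee (2020) prove it for the two-parameter Ising model on bounded-degree graphs, and Deb (2025) derives limit laws by conditional centering. Proposition 1 is a routine extension of this line of work.

The closest result in geometry is that of Chardon, Pathak and Zhivotovskiy (2026). For fixed-design logistic regression, they show that the worst-case log-likelihood ratio has order $1$, $\log\log\log n$ and $\log n$ in dimensions one, two and three. Their lower bound in dimension three uses rare independent labels with design vectors on a moment curve, and our communities $A_j$ play the same role. They do not study estimation error, and a large likelihood ratio need not move the maximizer far. In our construction the second family $B_j$ forces that move. Proposition 2 shows that in dimension two the estimation error has no growing factor at all.

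The proof of Lemma 3 combines known tools. Polymer models on expanders follow Jenssen, Keevash and Perkins (2020). Galanis, Štefankovič and Vigoda (2020) use tree gadgets to control an effective field and an observable separately. The greedy tuning step is the approachability argument of Blackwell (1956). Lemma 2 uses a Vitali-type selection.

## 6 Conclusion

For locally finite, uniformly identifiable networks, joint learning has mean squared error $O(1/n)$ with one or two parameters. From three parameters on, it can lose a factor of order $\log V$ to learning from small components, and the upper bound shows that its error is never of larger order than $\log(2+V)/n$. A condition on the covariance of the features therefore cannot establish that the MLE is the better estimator.

Our graphs are heterogeneous and tuned to the true parameter. It remains open whether the logarithmic loss can occur for a translation-invariant model on a lattice, or on a typical sparse random graph.

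## A Appendix

### A.1 Proof of Lemma 2

Split $B$ into four classes according to the signed coordinate direction closest to $t_x$. Within one class, rotate the plane so that $t_x=\rho_x(s_x,1)$ with $r/\sqrt2\le\rho_x\le r$.

At least half the mass of the strip $\{0\le D_x\le h\}$ lies in $\{w_1\le x_1\}$ or in $\{w_1\ge x_1\}$. Split the class in two accordingly. After a reflection if necessary, we may treat the first case. Thus

$$S_x=\{w:0\le D_x(w)\le h,\ w_1\le x_1\}\quad\text{has}\quad\mu(S_x)\ge\tfrac\lambda2\,\mu(D_x\le1).$$

Go through the class in order of nonincreasing $s_x$. Select $x$ unless $D_z(x)\le1$ for some previously selected $z$. The half-planes $\{D_z\le1\}$ of the selected points cover the class.

We bound the overlap of the selected sets $S_z$. Fix $w$. For each selected $z$ with $w\in S_z$, let

$$H_z=D_z(w)/\rho_z=s_z(z_1-w_1)+(z_2-w_2)\in[0,\sqrt2h/r].$$

If $z$ was selected before $x$, and $w\in S_z\cap S_x$, then

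$$H_z-H_x=\frac{D_z(x)}{\rho_z}+(s_z-s_x)(x_1-w_1)>\frac1r .$$

So $w$ lies in at most $\sqrt2h+1\le\frac52h$ selected sets. The class therefore has mass at most

$$\sum_z\mu(D_z\le1)\le\frac2\lambda\sum_z\mu(S_z)\le\frac{5h}\lambda .$$

There are eight classes in all. □

### A.2 Proof of Lemma 3

A community consists of an expander, called its core, with a bounded number of stars attached to each core node. For a function $g$ of $\theta$, write $Jg=(g(\theta_0),\nabla g(\theta_0))\in\mathbb R^4$.

**Step 1: decorations.** Suppose the top node of a tree has log-odds $z$ for label 1 against label 2. Joining it to another node adds

$$f(z,\theta_3)=\log\frac{e^{\theta_3+z}+1}{e^z+e^{\theta_3}}$$

to the log-odds of that node. Consider a star with $j\ge0$ leaves, attached by its center, whose nodes all have type 1 or all have type 2. It adds, respectively,

$$g_j^+=f\big(\theta_1+jf(\theta_1,\theta_3),\theta_3\big)\qquad\text{or}\qquad g_j^-=-f\big(\theta_2+jf(\theta_2,\theta_3),\theta_3\big).$$

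We claim that the vectors $Jg_j^\pm$ span $\mathbb R^4$. Suppose $(c_0,c_1,c_2,c_3)$ is orthogonal to all of them. Evaluate everything at $\theta_0$ and put $z_j=\theta_1+jg_0^+$, which tends to infinity. Orthogonality to $Jg_0^+$ and $Jg_j^+$ gives

$$c_0f+\big(c_1-c_0(z_j-\theta_1)\big)\partial_zf+c_3\,\partial_{\theta_3}f=0\qquad\text{at }z=z_j .$$

As $z\to\infty$,

$$f=\theta_3+O(e^{-z}),\qquad\partial_zf\sim2\sinh(\theta_3)e^{-z},\qquad\partial_{\theta_3}f=1+O(e^{-z}).$$

The constant term gives $c_0\theta_3+c_3=0$. The term of order $ze^{-z}$ then gives $c_0=0$. Hence $c_3=0$ and $c_1=0$. The type-2 stars give $c_2=0$, which proves the claim.

Choose a finite spanning set of these vectors that includes $Jg_0^+$ and $Jg_0^-$. The first coordinates of these two have opposite signs, so some strictly positive combination of the chosen vectors has first coordinate zero. That combination is interior to the cone they generate. By scaling, the cone translated by $J\theta_1$ contains a ball of radius 4 about some point $(0,v_*)$, and the points of this ball are reached with bounded coefficients.

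A *decoration* $\alpha$ is a finite multiset of stars attached to a type-1 core node. Its *field* $g_\alpha$ is $\theta_1$ plus the contributions of its stars. Bounded nonnegative coefficient vectors are convex combinations of bounded nonnegative integer vectors. So there is a finite set of decorations such that

$$\operatorname{conv}\{Jg_\alpha\}\ \text{contains the ball of radius 4 about }(0,v_*).\tag{8}$$

Let $z_{\alpha,a}(\theta)$ be the weight of a decorated core node with label $a$, after summing over the labels of its stars. Then $g_\alpha=\log z_{\alpha,1}-\log z_{\alpha,2}$. Choose $\delta\le\theta_{0,3}/4$ so that all these logarithms are analytic and bounded on the complex ball $\mathcal B$ of radius $2\delta$ about $\theta_0$. Let $\Gamma$ bound $|g_\alpha|+\theta_{0,3}$ on $\mathcal B$. Fix $\eta>0$ with $4\eta(1+1/\delta)\le1$.

**Step 2: the core.** Let $D$ be a large even constant. By Friedman (2008), for all large $k$ there is a $D$-regular graph on $k$ nodes whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1\le D/10$. Take it as the core. The standard spectral bounds on cuts give two facts:

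- every node set $S$ has edge boundary $|\partial S|\ge0.9\,D|S|(1-|S|/k)$;
- any two disjoint sets of size at least $k/8$ are joined by an edge.

Call a connected set of at most $k/4$ core nodes a *polymer*. Let $\Omega_a$ consist of the labelings in which every connected component of the core nodes not labeled $a$ is a polymer.

In $\Omega_a$, fewer than $k/2$ core nodes have the other label. Otherwise their components could be divided into two groups of size at least $k/8$ with no edge between them. Hence $\Omega_1$ and $\Omega_2$ are disjoint.

Outside $\Omega_1\cup\Omega_2$, each label occupies more than $k/4$ core nodes, so at least $Dk/6$ core edges disagree. Relative to a constant core labeling, these labelings have total weight at most $2^k\exp(\Gamma k-\theta_{0,3}Dk/12)$. For large $D$ this is at most $e^{-k}$, which proves a) for any choice of decorations.

**Step 3: the expansion.** Let $g_x$ be the field of core node $x$, with $h$ added at a chosen root $o$. Two polymers are *incompatible* if they intersect or are adjacent. Then

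$$F_a=\sum_x\log z_{\alpha(x),a}+h\mathbf 1\{a=1\}+\theta_3Dk/2+\log\Xi_a .$$

Here $\Xi_a$ is the sum, over families of pairwise compatible polymers, of the product of the weights

$$\zeta(S)=\exp\Big(\pm\sum_{x\in S}g_x-\theta_3|\partial S|\Big),$$

with the plus sign for $a=2$.

We use the theorem of Kotecký and Preiss (1986) in the following form. Suppose that, for every polymer $S$,

$$\sum_{S'\text{ incompatible with }S}|\zeta(S')|e^{\eta|S'|}\le\eta|S|.$$

Then $\Xi\ne0$, and $\log\Xi$ is a sum of terms indexed by clusters of polymers. Each term is an analytic function of the weights in its own cluster only. The terms whose cluster contains a polymer incompatible with $S$ have total absolute value at most $\eta|S|$.

On $\mathcal B$, for any fields bounded by $\Gamma$, we have $|\zeta(S)|\le\exp\big(|S|(\Gamma-\theta_{0,3}D/4)\big)$. At most $(eD)^j$ connected sets of size $j$ contain a given node, and the closed neighborhood of $S$ has at most $(D+1)|S|$ nodes. So the hypothesis holds for large $D$.

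Apply the conclusion with $S$ a single node. On $\mathcal B$, it shows that $|\log\Xi_a|\le\eta k$, and that changing the field of one node changes $\log\Xi_a$ by at most $2\eta$. The first bound and Cauchy's estimate prove b).

**Step 4: tuning.** The difference

$$\Delta=F_1-F_2=\sum_xg_x+\log\Xi_1-\log\Xi_2$$

is defined by its right side for any fields bounded by $\Gamma$. It vanishes when all fields are zero.

Start with field $h$ at the root and zero elsewhere, so that $J\Delta=O(1)$. Assign decorations to the $k$ core nodes one at a time. By Step 3 and Cauchy's estimate, assigning $\alpha$ changes $J\Delta$ by $Jg_\alpha$ plus an error of norm at most $4\eta(1+1/\delta)\le1$.

Let $\tau=(-L/k,v)$, and let $\xi_i$ be the value of $J\Delta-i\tau$ after $i$ assignments. By (8), the convex hull of the $Jg_\alpha$ contains the ball of radius 2 about $\tau$. We can therefore choose the next decoration so that $\langle Jg_\alpha-\tau,\xi_i\rangle\le-2\|\xi_i\|$. If $C_2$ bounds the length of all possible steps $\xi_{i+1}-\xi_i$, then

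$$\|\xi_{i+1}\|^2\le\|\xi_i\|^2-2\|\xi_i\|+C_2^2 .$$

The norm cannot increase while it exceeds $C_2^2/2$, and it changes by at most $C_2$ in each step. Hence $\|\xi_k\|\le C$, which is c). □
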